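# Performance Limits of Poisson-Preserving Dispatching in QoS-Differentiated Cloud Pricing: Lower Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QoS-differentiated pricing model of Wu and De Pellegrini applies to dispatching policies under which every server receives a Poisson stream of jobs. We ask how small the mean waiting time of such a policy can be. Runtimes are i.i.d. with mean 1 and standard deviation $\sigma$, the load is $\lambda<1$, and each job is assigned on arrival, before its runtime is known, to a first-come-first-served server. With sufficiently many servers, the mean wait can be made arbitrarily small if and only if the runtime is stochastically dominated by an exponential variable of rate $\lambda$. For finite $\sigma$, the optimal heavy-traffic constant is $(1-\sigma)^2/2$, against $(1+\sigma^2)/2$ for random dispatching. Both results need only observations of job completions. If a runtime may be read once its job has been assigned, we also obtain the optimal light-traffic constant for finite $\sigma$, and the exact optimum at every load for shifted exponential runtimes. All our policies produce server choices that are i.i.d. uniform and independent of the arrival times. In the four markets tabulated by Wu and De Pellegrini, one of them earns 20% to 45% more with a single SLA than the reported optimal menus.

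## 1 Introduction

### 1.1 Motivation

Wu and De Pellegrini [1] study a cloud service provider (CSP) that posts a menu of service level agreements (SLAs). Each SLA consists of a price and a mean waiting time $\varphi$, and is served by its own group of servers. The queueing system enters the revenue through one function $\mathcal Q(\varphi)$, the load that a server can carry at waiting time $\varphi$. Their framework admits any dispatching policy for which every server sees Poisson arrivals and $\mathcal Q$ does not depend on the size of the group. Its reach therefore depends on the best function $\mathcal Q$ in this class.

**i) The Poisson requirement does not force the M/G/1 delay.** Suppose that runtimes are exponential and that, after receiving a job of runtime $S$, a server receives its next job $S/\lambda$ time units later. Its arrivals form a Poisson process of rate $\lambda$, yet no job waits. Poisson arrivals see time averages only under a lack-of-anticipation condition [7], which fails here.

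**ii) A dispatcher does not control arrival times.** It must place each job of an external stream immediately. It is therefore unclear whether the example can be realized with finitely many servers and exactly Poisson streams. It is also unclear what replaces it for other runtime distributions. This paper addresses both questions.

### 1.2 Main Results

**(i) Model Overview** (Sections 3 and 4). Let $w^*(\lambda)$ be the infimum of the mean waiting time over all numbers of servers and all policies that give every server a Poisson stream of rate $\lambda$. A policy may use the runtimes of earlier jobs, but not that of the job being assigned. The benchmark is the Random policy, whose mean wait is $\lambda(1+\sigma^2)/(2(1-\lambda))$.

**(ii) Analytical Results** (Section 5). Let $S$ be a runtime and $s_0$ its essential infimum. We prove matching lower and upper bounds in four cases.

1. $w^*(\lambda)=0$ if and only if $P(S>t)\le e^{-\lambda t}$ for all $t\ge0$.
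2. If $\sigma<\infty$, then $(1-\lambda)w^*(\lambda)\to(1-\sigma)^2/2$ as $\lambda\to1$.
3. If $\sigma<\infty$, then $w^*(\lambda)/\lambda\to s_0^2/2$ as $\lambda\to0$.
4. If $S$ is a constant plus an exponential variable, then $w^*(\lambda)=\lambda(1-\sigma)^2/(2(1-\lambda))$ at every load.

The policies for the first two results observe only completions. Those for the last two read a runtime after its job has been assigned.

**(iii) Performance Evaluation** (Section 6). For shifted exponential runtimes, we determine the largest factor by which a policy of the class can raise the revenue obtained with Random. We then revisit the numerical cases of [1], in which a single SLA becomes optimal.

## 2 Related Works

**QoS-Differentiated Pricing.** The class of policies comes from [1], which lists Random, Power of Two Choices (PTC) and Join-the-Idle-Queue (JIQ) as members, and evaluates revenue under Random. The later model of Wu, De Pellegrini and Casale [2] treats each server as an M/G/1 queue. We are not aware of earlier work that optimizes over the class.

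**Load Balancing.** PTC [3] and JIQ [4] reduce waiting by using the server states. Pull-based policies can make waiting vanish in large systems [5], and the memory and messages needed for this are studied in [6]. These works do not require a server's arrival stream to remain Poisson, and the policies generally change its law. We borrow the use of tokens from JIQ.

**Queues with Dependence.** Proportional service and interarrival times were studied by Conolly [8] and by Cidon et al. [9]. The example in Section 1.1 is of the latter type. Müller [10] showed that, for i.i.d. pairs of a service time and the following gap, stronger positive dependence reduces waiting. Heavy-traffic formulas with a covariance term between arrivals and services are also known [11], and $(1-\sigma)^2$ corresponds to perfect correlation.

These works take the dependence as given. Our lower bounds allow arbitrary dependence across all jobs, without joint stationarity or a joint limit theorem. Our upper bounds create the dependence by routing an external stream. Coupling one job to one gap gives perfect correlation only for shifted exponential runtimes, whereas we reach $(1-\sigma)^2$ for every runtime distribution of finite variance.

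**Couplings.** Holroyd, Lyons and Soo [12] split a Poisson process into Poisson processes without independent coin tosses, in a setting with no queues. The quantile coupling of block sums that we use in Section 5.4 is a standard device of strong approximation [13].

## 3 System Description

### 3.1 The Processing Unit

A processing unit serves one SLA. It has $m$ servers, initially empty, each of which works in first-come-first-served order. Jobs arrive as a Poisson process of rate $m\lambda$, where $0<\lambda<1$. Runtimes are positive, i.i.d. and independent of the arrivals. They have distribution $F$, mean 1 and standard deviation $\sigma\in[0,\infty]$. We call them *shifted exponential* if $S=1-\sigma+\sigma S'$, where $0\le\sigma\le1$ and $S'$ is exponential with mean 1.

Let $q(t)$ be the number of jobs that are present but not in service at time $t$. Following Little's law, the mean waiting time is
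$$w=\limsup_{t\to\infty}\frac1{m\lambda t}\int_0^t E\,q(s)\,ds .$$

### 3.2 Dispatching Policies

A *policy* assigns job $n$ on arrival. It may use the first $n$ arrival times, the runtimes of jobs $1,\dots,n-1$, and independent randomness. It is *completion-based* if it uses runtimes only through completions that have already occurred. The class of [1] is defined by two properties.

**Property 1.** The arrival times at each server form a Poisson process of rate $\lambda$.

**Property 2.** The admissible load at mean waiting time $\varphi$ is a function $\mathcal Q(\varphi)$ that grows with $\varphi$ and does not depend on $m$.

In [1], Property 1 is worded in terms of a Poisson-distributed arrival rate, the wording also used there for the users' Poisson streams. It does not require independence from the runtimes. That requirement would make every server an M/G/1 queue, whereas [1] gives different delay formulas for different members of the class.

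Our lower bounds use only Property 1. Our constructions satisfy a stronger condition.

**Definition 3.1.** A policy *mimics Random* if the servers chosen for successive jobs are i.i.d. uniform and independent of the arrival times.

Each construction is described for a *cell* of $r$ servers. A larger unit sends each job to a uniformly chosen cell, and the cells operate independently. The mean wait is then the same for all $m$ divisible by $r$. We meet Property 2 in this sense, just as [1] fixes the number of servers per dispatcher for JIQ. A policy designed for load $\lambda$ also serves any smaller load with no greater mean wait, by padding its input with independent simulated jobs.

### 3.3 Tools

For a real sequence $x=(x_n)$, let $\mathcal L_1(x)=0$ and $\mathcal L_{n+1}(x)=(\mathcal L_n(x)+x_n)^+$. By induction,
$$\mathcal L_n(x+y)\le\mathcal L_n(x)+\mathcal L_n(y).\tag{1}$$
Let $X_1,X_2,\dots$ be i.i.d. copies of a variable $X$ with finite negative mean. Put $W=\sup_{k\ge0}(X_1+\dots+X_k)$ and $\mathcal M(X)=EW$. We use four classical facts [14].

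- **(F1)** The Cesàro means of $\mathcal L_n(X)$ converge almost surely to $\mathcal M(X)$, and $E\mathcal L_n(X)\le\mathcal M(X)$. The value $\mathcal M(X)$ is finite if and only if $E(X^+)^2<\infty$.
- **(F2)** (Kingman [15], Marshall [16].) Let $EX^2<\infty$ and $I=(W+X)^-$, with $W$ and $X$ independent. Then $EI=|EX|$ and
$$\mathcal M(X)=\frac{EX^2-EI^2}{2|EX|}\le\frac{\operatorname{Var}X}{2|EX|}.$$
- **(F3)** (Pollaczek–Khinchine.) If $X=B-A$, where $B\ge0$ and $A$ is exponential and independent of $B$, then $\mathcal M(X)=EB^2/(2|EX|)$.
- **(F4)** (Spitzer.) $\mathcal M(X)=\sum_{k\ge1}k^{-1}E(X_1+\dots+X_k)^+$.

The *rank* of a variable $Y$ with distribution function $G$ is $U=G(Y-)+\zeta\,(G(Y)-G(Y-))$, where $\zeta$ is an independent uniform variable. The rank is uniform on $(0,1)$, and $Y=G^{-1}(U)$ almost surely.

We also use *deferred decisions*. Suppose that a process consumes independent random variables, each under a name that is fixed before its value is seen and is never reused. Its law is unchanged if one independent variable is drawn in advance for every name.

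**Table 1. Key Notation**

| Symbol | Explanation |
|---|---|
| $d$ | $1/\lambda-1$ |
| $\bar F(t)$ | $P(S>t)$ |
| $s_0$ | the essential infimum of $S$ |
| $\lambda_0$ | the largest $\nu\ge0$ with $\bar F(t)\le e^{-\nu t}$ for all $t\ge0$ |
| $\ell(\lambda)$ | $\int_0^\infty(\bar F(t)-e^{-\lambda t})^+dt$ |
| $g(u)$ | the exponential quantile $-\lambda^{-1}\ln(1-u)$ |
| $X_\lambda$ | $F^{-1}(U)-g(U)$, with $U$ uniform on $(0,1)$ |

Proofs that are not given in the text appear in the appendix.

## 4 Goals and Problem Formulation

The first problem concerns one processing unit.

**Problem 1.** Determine $w^*(\lambda)$, the infimum of $w$ over all $m$ and all policies with Property 1.

The second concerns the market of [1]. The CSP offers waiting times $0<\varphi_1<\dots<\varphi_L$ at positive prices $\theta_1,\dots,\theta_L$. User $i$ submits jobs at rate $h_i$ and picks the SLA with the largest positive surplus, if there is one. This determines the demand $\Lambda_l$ for SLA $l$. If that SLA is given $m_l$ servers, the revenue is
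$$\sum\nolimits_{l=1}^L\theta_l\min\{\Lambda_l,\ m_l\mathcal Q(\varphi_l)\}.\tag{2}$$
The CSP maximizes (2) over the prices and the division of its servers.

**Problem 2.** By what factor can the optimal revenue grow when Random is replaced by policies with Property 1?

## 5 Waiting Time Minimization

### 5.1 Lower Bounds

Fix a policy with Property 1 and a server. Let $S_n$ and $W_n$ be the runtime and the wait of its $n$-th job, and let $A_n$ be the gap until its next job. A job is assigned before its runtime is seen, so the $S_n$ are i.i.d. with law $F$. By Property 1, the $A_n$ are i.i.d. exponential with rate $\lambda$. We have $W_n=\mathcal L_n(S-A)$, and we assume nothing about the joint law of the two sequences.

**Lemma 5.1.** If $\liminf_n n^{-1}\sum_{k\le n}W_k\ge c$ almost surely at every server, then $w\ge c$.

*Proof.* The partial sums of $S-A$ equal $-dn+o(n)$ by the strong law, so $W_n=o(n)$. Hence the time $\tau_n$ at which job $n$ starts service satisfies $\tau_n/n\to1/\lambda$. The integral over $[0,\tau_n]$ of the number of jobs waiting at the server is at least $\sum_{k\le n}W_k$. The lower time average of that number is therefore at least $\lambda c$. Sum over the servers and apply Fatou's lemma. ∎

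**Theorem 5.1.** For every $m$, every policy with Property 1 satisfies the following.

1. $w\ge\ell(\lambda)$.
2. $w\ge\dfrac{\lambda(1-\sigma)^2}{2(1-\lambda)}-\sigma$ if $\sigma<\infty$, and $w=\infty$ if $\sigma=\infty$.
3. $w\ge\dfrac{\lambda(1-\sigma)^2}{2(1-\lambda)}$ if runtimes are shifted exponential.

*Proof.* For part 1, we have
$$W_{n+1}\ge(S_n-A_n)^+=\int_0^\infty\big(\mathbf 1\{S_n>t\}-\mathbf 1\{A_n>t\}\big)^+dt .$$
Average over $n$ and move the average inside the positive part, which can only decrease the integrand. The Glivenko–Cantelli theorem, Fatou's lemma and Lemma 5.1 then give $w\ge\ell(\lambda)$.

For the other parts, we compare the server with two queues, each driven by only one of the two sequences. Suppose that $S-A=x-y$, where each of $x$ and $y$ is an i.i.d. sequence with negative mean and $\mathcal M(y)<\infty$. By (1), $W_n\ge\mathcal L_n(x)-\mathcal L_n(y)$. Thus (F1) and Lemma 5.1 give
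$$w\ge\mathcal M(x)-\mathcal M(y).\tag{3}$$
Recall that $\lambda/(1-\lambda)=1/d$.

*Case $\sigma=0$.* The server is an M/D/1 queue, and (F1) and (F3) give $w\ge1/(2d)$.

*Case $0<\sigma<1$.* Let $t=\sigma d/(1-\sigma+d)$, which lies in $(0,\sigma)$. Take $x=1-t-A$ and $y=1-t-S$. The ratios $(1-\sigma)/d$, $(\sigma-t)/t$ and $(1-t)/(d+t)$ are equal. Hence (F3) yields
$$\mathcal M(x)=\frac{(1-t)^2}{2(d+t)}=\frac{(1-\sigma)^2}{2d}+\frac{(\sigma-t)^2}{2t}.$$
By (F2), $\mathcal M(y)\le\sigma^2/(2t)\le(\sigma-t)^2/(2t)+\sigma$, which gives part 2. For shifted exponential runtimes, $y=(\sigma-t)-\sigma S'$. Then (F3) gives $\mathcal M(y)=(\sigma-t)^2/(2t)$, and part 3 follows.

*Case $1\le\sigma\le1/\lambda$.* Here $\sigma-1\le d$, so the bound of part 2 is negative. Part 3 is trivial for $\sigma=1$.

*Case $1/\lambda<\sigma<\infty$.* Let $t=d/(\lambda\sigma-1)$ and $a=1/\lambda+t$. Take $x=S-a$ and $y=A-a$. In (F2) for $x$ we have $I\le a$, so $EI^2\le a(a-1)$ and
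$$\mathcal M(x)\ge\frac{\sigma^2}{2(d+t)}-\frac12 .$$
Also $\mathcal M(y)\le1/(2\lambda^2t)$. Substituting in (3),
$$w\ge\frac{(\sigma-1-d)^2}{2d}-\frac12\ge\frac{(\sigma-1)^2}{2d}-\sigma .$$

*Case $\sigma=\infty$.* Take $x=S-a$ and $y=A-a$ with any $a>1/\lambda$. By (F1), $\mathcal M(x)=\infty$ and $\mathcal M(y)<\infty$. ∎

### 5.2 Exponential Runtimes

Exponential runtimes admit a simple policy with an explicit bound.

**Echo.** A server emits a token at each completion. While idle, it emits tokens as an independent Poisson process of rate 1. An arriving job takes the most recent unused token of the cell and goes to the server that emitted it. If there is no unused token, the job goes to a uniformly chosen server.

The dispatcher can simulate the idle tokens itself, so Echo is completion-based and needs one message per job.

**Theorem 5.2.** For exponential runtimes, Echo on $r$ servers mimics Random and has
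$$w\le\frac{\lambda}{r(1-\lambda)^2}.$$

*Proof.* By memorylessness, we may give each server an independent Poisson clock of rate 1. Each tick emits a token and completes the job in service, if any. The merged ticks carry i.i.d. uniform server labels, independent of all tick and arrival times. These times alone determine which job takes which token, and no token is taken twice. Hence Echo mimics Random.

Let $\Phi(t)<\infty$ be the expected total wait of the jobs that arrive by time $t$. Given the past, the expected wait of a job equals the number of jobs it finds at its server.

Consider a token emitted by server $i$ at time $s$. Just after the tick the server holds $q_i(s-)$ jobs, where $q_i$ counts its waiting jobs. From time $s$, follow the walk that steps up at each arrival to the cell and down at each token. It is independent of the past and steps up with probability $\lambda/(1+\lambda)$.

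The token is taken exactly when this walk first reaches 1, which happens with probability $\lambda$. Conditioning on that event exchanges the two step probabilities. The expected number of down-steps before the token is taken is then $\lambda/(1-\lambda)$. The intervening jobs take exactly these intervening tokens, each of which has label $i$ with probability $1/r$. The token therefore contributes an expected wait of at most
$$\lambda\Big(q_i(s-)+\frac{\lambda}{r(1-\lambda)}\Big).$$

Jobs that find no token arrive within the first $N$ steps of the walk started at time 0, where $N$ is the last step at which that walk is positive. The variable $N$ has an exponential tail, and these jobs contribute at most $EN^2$. Summing over the tokens emitted in $[0,t]$ gives
$$\Phi(t)\le\lambda\int_0^tE\,q(s)\,ds+\frac{\lambda^2t}{1-\lambda}+EN^2 .$$
The integral is at most $\Phi(t)$, and hence at most $\lambda^2t/(1-\lambda)^2+O(1)$. Divide by $r\lambda t$. ∎

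### 5.3 General Runtimes at a Fixed Load

The remaining policies share one mechanism. Time is divided into *windows* $[jb,(j+1)b)$, $j\ge0$. At the start of window $j$, the dispatcher writes $T_{i,j}$ *tickets* with label $i$ for each server $i$. It shuffles all the tickets uniformly and appends an infinite sequence of independent uniform *spare labels*. The $k$-th job of the window goes to the server named by the $k$-th entry of this list. The list is discarded when the window ends.

We call the arrival times, the shuffling seeds and the spare labels *external*. We write $J_j$ for the number of jobs that arrive in window $j$.

**Lemma 5.2.** If the $T_{i,j}$ are i.i.d. Poisson and the array $(T_{i,j})$ is independent of the external variables, the policy mimics Random.

*Proof.* Given their sum, the ticket counts of a window are multinomial with equal probabilities. The shuffled tickets are then i.i.d. uniform, and so is the extended list. The lists of different windows are independent of each other and of the arrival times. ∎

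The ticket counts may depend on earlier runtimes, provided that their joint law is the one in the lemma. The next policy uses this freedom to follow a long job with a long gap.

**Pacing.** Let $p=1-e^{-\lambda b}$. Each server is treated separately, as follows.

1. The server has tickets only in its *active* windows. The first active window has index $j$ with probability $p(1-p)^j$. In an active window, the number of tickets is an independent Poisson$(\lambda b)$ variable conditioned to be positive.
2. The first job sent to the server in its $n$-th active window, if any, is the *lead job*. Under *full tracking*, every lead job is tracked. Under *idle tracking*, it is tracked only if the server was empty when the window began.
3. Let $U_n$ be the rank of the tracked job's runtime, or a fresh uniform variable if no job is tracked. Let $\xi_n$ be an independent Bernoulli$(p)$ variable. The next active window comes $G_n$ windows later, where
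$$G_n=1+(1-\xi_n)\lceil g(U_n)/b\rceil .$$

**Theorem 5.3.** Let $\sigma<\infty$, $0<\lambda<1$ and $\eta>0$. Both versions of Pacing mimic Random, and $b$ and $r$ can be chosen so that the following hold.

1. Full tracking has $w\le\mathcal M(X_\lambda)+\eta$.
2. If $\lambda\le\lambda_0$, idle tracking is completion-based and has $w\le\eta$.

### 5.4 General Runtimes in Heavy Traffic

A single runtime is in general not an affine function of an exponential variable, so Pacing does not always reach the constant $(1-\sigma)^2$. A sum of many runtimes and a large Poisson count are both nearly Gaussian, and can be coupled almost linearly. The next policy does this from completions alone.

**Quota.** The window length $b$ is a positive integer, and the $T_{i,0}$ are independent Poisson$(b)$ variables. At the end of window $j$, the dispatcher does the following for each server $i$.

1. It lists the runtimes of the jobs that started service at $i$ during the window. If the last of them is still running, with age $x$, its runtime is replaced by an independent sample of $F$ conditioned to exceed $x$.
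2. It extends the list by independent samples of $F$. Let $\Sigma$ be the sum of the first $b$ entries, and let $U$ be its rank with respect to the $b$-fold convolution of $F$.
3. It sets $T_{i,j+1}$ to the $(1-U)$-quantile of the Poisson$(b)$ distribution.

Thus a server that has just run long jobs gets few tickets. The policy does not need to know $\lambda$.

**Theorem 5.4.** Let $\sigma<\infty$, $r\ge1$ and $\eta>0$. Quota on $r$ servers is completion-based and mimics Random. For every sufficiently large fixed $b$,
$$\limsup_{\lambda\to1}\,(1-\lambda)\,w\le\frac{(1-\sigma)^2}{2}+\frac\sigma r+\eta .$$

For $\sigma=1$ the bound is $1/r+\eta$, and $1/r$ is the heavy-traffic constant of $r$ servers fed by one central queue [17]. In this case Quota comes arbitrarily close to the benefit of complete pooling.

### 5.5 The Optimal Waiting Time

**Theorem 5.5.** The value $w^*$ of Problem 1 has the following properties.

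1. $w^*(\lambda)=0$ if and only if $\lambda\le\lambda_0$.
2. If $\sigma<\infty$, then $\lim_{\lambda\to1}(1-\lambda)w^*(\lambda)=(1-\sigma)^2/2$.
3. If $\sigma<\infty$, then $\lim_{\lambda\to0}w^*(\lambda)/\lambda=s_0^2/2$.
4. For shifted exponential runtimes, $w^*(\lambda)=\dfrac{\lambda(1-\sigma)^2}{2(1-\lambda)}$ for all $\lambda\in(0,1)$.

All four statements remain true if the infimum is restricted to policies that mimic Random. The first two remain true if it is further restricted to completion-based policies.

*Proof.* If $\lambda>\lambda_0$, then $\bar F(t)>e^{-\lambda t}$ on some interval, so $w^*(\lambda)\ge\ell(\lambda)>0$. If $\lambda\le\lambda_0$, then $\sigma<\infty$ and Theorem 5.3(2) applies. This proves part 1.

Part 2 follows from Theorem 5.1(2) and Theorem 5.4, since $r$ and $\eta$ are arbitrary.

For part 4, we have $X_\lambda=(1-\sigma)-(1/\lambda-\sigma)S'$. By (F3), $\mathcal M(X_\lambda)=(1-\sigma)^2/(2d)$, so Theorems 5.1(3) and 5.3(1) match.

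For part 3, we start from $\ell(\lambda)\le w^*(\lambda)\le\mathcal M(X_\lambda)$. The function $\lambda^{-1}(\bar F(t)-e^{-\lambda t})^+$ is at most $t\bar F(t)$, which is integrable. As $\lambda\to0$ it tends to $t\,\mathbf 1\{\bar F(t)=1\}$. Hence $\ell(\lambda)/\lambda\to s_0^2/2$.

Next, let $A$ be exponential with rate $\lambda$. For any coupling of $S$ and $A$ and any real $x$,
$$E(S-A-x)^+=\int_{\mathbb R} P(A+x\le t<S)\,dt\ge\int_{\mathbb R}\big(P(A+x\le t)-F(t)\big)^+dt,$$
with equality when $S=F^{-1}(U)$ and $A=g(U)$. Thus $EX_\lambda^+=\ell(\lambda)$. Moreover, $E(X_\lambda-x)^+\le E(X'-x)^+$ for all $x$, where $X'=S-A$ with $S$ and $A$ independent. This inequality passes to sums of independent copies, by replacing one summand at a time. Comparing the terms $k\ge2$ in (F4), and using (F3), we obtain
$$\mathcal M(X_\lambda)-\ell(\lambda)\le\mathcal M(X')-E(X')^+=\frac{\lambda ES^2}{2(1-\lambda)}-\int_0^\infty\bar F(t)(1-e^{-\lambda t})\,dt=o(\lambda).\qquad∎$$

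For example, $\lambda_0=1$ for exponential runtimes and $\lambda_0=1/2$ for runtimes uniform on $[0,2]$. For a finite mixture of exponentials, $\lambda_0$ is the smallest rate. For Pareto runtimes, $\lambda_0=0$.

## 6 Performance Evaluation

### 6.1 Revenue

**Theorem 6.1.** Let runtimes be shifted exponential. In every market, replacing Random by policies with Property 1 multiplies the optimal revenue by at most
$$\Gamma=1+\frac{2\sigma}{2\varphi_1+(1-\sigma)^2}.$$
For given $\sigma$ and $\varphi_1$, no smaller factor holds in all markets.

*Proof.* Random admits the load $2\varphi/(2\varphi+1+\sigma^2)$. By Theorem 5.1(3), a policy with Property 1 admits at most $2\varphi/(2\varphi+(1-\sigma)^2)$. For $\varphi\ge\varphi_1$ the ratio is at most $\Gamma$, so each term of (2) grows by at most this factor.

For tightness, take one SLA and one user with $h_1\ge m$. The revenue is then proportional to the admitted load. By Theorem 5.3(1), Pacing admits every load below the upper bound, for $m$ a multiple of a suitable cell size. ∎

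For the case analysis we need a ceiling that does not depend on dispatching. It is the standard argument for the optimality of a single price [18].

**Lemma 6.1.** Let user $i$ have utility $\alpha_iu(\varphi)$, where $\alpha_1>\dots>\alpha_K>0$ and $u$ is positive and decreasing. Every menu with waiting times at least $\varphi_1$ earns at most $u(\varphi_1)\max_k\alpha_k(h_1+\dots+h_k)$.

*Proof.* Let $u_i$ and $\pi_i$ be the value of $u$ and the price at the SLA chosen by user $i$. Set both to zero if the user buys nothing or $i=K+1$. Optimality of the users' choices gives $u_i\ge u_{i+1}$ and $\pi_i-\pi_{i+1}\le\alpha_i(u_i-u_{i+1})$. The revenue is therefore at most
$$\sum\nolimits_ih_i\pi_i\le\sum\nolimits_k\alpha_k(h_1+\dots+h_k)(u_k-u_{k+1}).$$
The differences $u_k-u_{k+1}$ are nonnegative and sum to at most $u(\varphi_1)$. ∎

Suppose that the first SLA can carry all jobs of the first $k$ users, where $k$ attains the maximum. Then this SLA alone, priced just below $\alpha_ku(\varphi_1)$, comes arbitrarily close to the ceiling.

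### 6.2 Case Analysis

**The markets of [1].** The four tabulated cases have exponential runtimes, 50 users with $h_i=20$, and $\varphi_1=0.033$. Utilities are given by $u(\varphi)=(0.3+\varphi)^{\beta-1}/(1-\beta)$ and $\alpha_i=a^{51-i}$, with $a=1.05$ (loose) or $a=1.028$ (compact).

The maximum in Lemma 6.1 is attained at $k=20$ and $k=36$, respectively, which requires a load of at most $0.4$. By Theorem 5.2, Echo with cells of 40 servers then has $w\le0.4/(40\cdot0.36)<0.033$. One SLA thus approaches the ceiling in all four cases, and further SLAs cannot add revenue.

**Table 2. Revenue per unit of time.** The Random columns are computed from the prices and rates in Tables 2 and 3 of [1].

| (weights, $m$, $\beta$) | Random, first SLA only | Random, optimal menu | Echo, first SLA only | Gain over the menu |
|---|---|---|---|---|
| (loose, 1000, 0.55) | 1272 | 4560 | 6617 | 45% |
| (loose, 2000, 0.55) | 2307 | 5508 | 6617 | 20% |
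| (loose, 2000, 0.2) | 1906 | 4022 | 5468 | 36% |
| (compact, 2000, 0.55) | 853 | 2854 | 3972 | 39% |

**The delay formulas of [1].** Theorem 5.1 also shows that two curves used in [1] cannot always be attained within the class.

- The JIQ formula [1, Eq. (13)], with $r$ servers per dispatcher, is $\lambda(1+\sigma^2)/(2(1-\lambda)(1+r))$. It falls below our lower bound near $\lambda=1$ whenever $(1+r)(1-\sigma)^2>1+\sigma^2$.
- The Pareto formula [1, Eq. (11)] equals $\lambda^{-1}\ln\big(Ee^{-\lambda S}/(1-\lambda)\big)$, which is less than $1.4$ at $\lambda=1/2$. The shape parameter $2.001$ used there gives $\sigma\approx22.36$, so every policy with Property 1 has $w>205$ at that load.

The pricing algorithms of [1] take $\mathcal Q$ as an input and are not affected by these observations.

## 7 Concluding Remarks

Requiring Poisson arrivals at every server leaves no room to improve on Random when runtimes are constant, and allows waiting to be almost eliminated when they are exponential. For general runtimes, we have determined the loads at which waiting can vanish and, under finite variance, the optimal light- and heavy-traffic constants. For shifted exponential runtimes, we have determined the whole delay curve and the largest possible revenue gain.

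Three questions remain open. At a fixed load above $\lambda_0$, we only bound $w^*$ for general runtimes. For non-exponential runtimes with $\sigma=1$, we know that $w^*=o(1/(1-\lambda))$ but not its order of growth. Finally, we have not determined the smallest cell that achieves a given accuracy.

## Appendix

### Proof of Theorem 5.3

**Step 1: the policy mimics Random.** A server's *cycle* $n$ runs from the start of its $n$-th active window to the start of the next one. Cycle 0 is the time before the first active window.

When a job arrives, it is already known whether it is a tracked lead job, an untracked lead job or neither. By deferred decisions, we may therefore draw the following *own variables* of each server in advance, independently of each other and of the external variables:

- the first active window, and the ticket counts of the active windows;
- the variables $U_n$ and $\xi_n$;
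- a runtime $\hat S_n$ for an untracked lead job of cycle $n$;
- an i.i.d. sequence of runtimes for the other jobs of each cycle.

A tracked lead job then has runtime $F^{-1}(U_n)$. For $k\ge1$,
$$P(G_n>k)=(1-p)e^{-\lambda b(k-1)}=(1-p)^k .$$
Thus windows are active independently with probability $p$, and the $T_{i,j}$ are i.i.d. Poisson$(\lambda b)$. Lemma 5.2 applies.

Now let $\lambda\le\lambda_0$, so that $F^{-1}\le g$, and consider idle tracking. A job tracked in window $j$ starts on arrival and completes before $(j+1)b+g(U_n)$. If $\xi_n=0$, this time is at most $(j+G_n)b$. The dispatcher can therefore withhold tickets until it sees the completion, and compute $G_n$ then. If $\xi_n=1$, it does not need $U_n$. Hence the policy is completion-based.

**Step 2: one cycle.** Fix a server $i$ and put $D_j=(J_j-\sum_{i'\ne i}T_{i',j})^+$. Let $H_j$ count the label $i$ among the first $D_j$ spare labels of window $j$. At most $H_j$ jobs of that window reach $i$ through spare labels. The $H_j$ are i.i.d. and independent of the own variables of $i$. Since $ED_j^2\le2r\lambda b+(\lambda b)^2$,
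$$EH_j^2\le ED_j/r+ED_j^2/r^2\to0\qquad\text{as }r\to\infty .$$

Let $N_n$ be the number of tickets of $i$ in cycle $n$, minus one, plus the sum of $H_j$ over the cycle. Tickets precede spare labels in the list, so $N_n$ bounds the number of non-lead jobs in the cycle. Let $B_n$ be the sum of the first $N_n$ runtimes drawn for such jobs, and put $Y_n=B_n+\xi_ng(U_n)$.

Let $b\to0$, choosing $r=r(b)$ so large that $EG_n^2\,EH_j^2\to0$. Below, $o(1)$ refers to this limit and is uniform in $n$. The ticket count of an active window tends to 1 in $L^2$, and $EB_n^2\le EN_n^2\,ES^2$. Therefore
$$EN_n^2=o(1),\qquad EY_n^2=o(1),\qquad P(Y_n>0)=o(1).\tag{4}$$

Let $Z_n$ be the workload of $i$ at the start of cycle $n$. The tuples $(U_n,\xi_n,\hat S_n,N_n,B_n)$ are i.i.d. The $n$-th tuple is independent of $Z_n$, because $Z_n$ is determined by the own variables of earlier cycles together with the external variables and the other servers' tickets of earlier windows. Cycle 0 has finite expected total wait, and $EZ_1^2<\infty$.

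Put $S_n=\hat S_n$ if idle tracking is used and $Z_n>0$, and $S_n=F^{-1}(U_n)$ otherwise. If there is a lead job, its runtime is $S_n$ and it arrives in the first window of the cycle. The other jobs raise the final workload by at most $B_n$. Hence
$$Z_{n+1}\le\big(Z_n+S_n-b(G_n-1)\big)^++B_n\le(Z_n+X_n)^++Y_n,\tag{5}$$
where $X_n=S_n-g(U_n)$.

**Step 3: from cycles to $w$.** The total wait of the jobs of cycle $n$ is at most $Z_n+N_n(Z_n+S_n+B_n)$. By (4), its mean is at most $(1+o(1))EZ_n+o(1)$.

Since $p<\lambda b$, the probability that more than $\lambda t$ cycles start by time $t$ is exponentially small in $t$. This event contributes a vanishing amount to $E\int_0^tq(s)\,ds$, because the integral is at most $t$ times the number of arrivals by time $t$. By symmetry of the servers,
$$w\le(1+o(1))\limsup_n\frac1n\sum_{k\le n}EZ_k+o(1).\tag{6}$$

**Step 4: full tracking.** The $X_n$ are i.i.d. copies of $X_\lambda$, which has mean $-d$. Fix $\gamma\in(0,d)$ and take $b$ so small that $EY_n<\gamma$. Put $L_1=Z_1$ and $L_{n+1}=(L_n+Y_n-\gamma)^+$. Induction in (5) gives
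$$Z_n\le\mathcal L_n(X+\gamma)+L_n+\gamma .$$
Moreover, $L_n\le\mathcal L_n(Y-\gamma)+\big(Z_1+\sum_{k<n}(Y_k-\gamma)\big)^+$. The mean of the last term tends to 0 as $n\to\infty$, by dominated convergence. By (F1), (F2), (4) and (6),
$$w\le\mathcal M(X_\lambda+\gamma)+\gamma+o(1).$$
Finally, $\mathcal M(X_\lambda+\gamma)\to\mathcal M(X_\lambda)$ as $\gamma\to0$, again by dominated convergence. Choosing first $\gamma$ and then $b$ proves part 1.

**Step 5: idle tracking.** Let $X'=S-g(U)$ with $S$ and $U$ independent. Put
$$v=E(X')^2,\qquad c=\frac{v}{P(X'\le-v/d)},\qquad f(z)=z^2+c\,\mathbf 1\{z>0\}.$$
The constant $c$ is finite and does not depend on $b$ or $r$. Given $Z_n=z>0$, the variable $X_n$ has the law of $X'$, and
$$Ef((z+X')^+)-f(z)\le-2dz+v-c\,P(X'\le-z)\le-dz .$$
The last step uses $v\le dz$ when $z\ge v/d$, and the choice of $c$ otherwise. Given $Z_n=0$, we have $X_n\le0$ because $\lambda\le\lambda_0$, so the bound $-dz$ holds there too.

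Adding $Y_n$ in (5) raises $f$ by at most $2(Z_n+S_n)Y_n+Y_n^2+c\,\mathbf 1\{Y_n>0\}$. By (4) and the independence of $Y_n$ and $Z_n$,
$$Ef(Z_{n+1})-Ef(Z_n)\le-(d-o(1))EZ_n+o(1).$$
Summing over $n$ shows that the upper limit in (6) is $o(1)$. This proves part 2. ∎

### Proof of Theorem 5.4

**Step 1: the policy mimics Random.** Quota is completion-based by construction, so a runtime need not be drawn until its job starts. For each server and window $j$, draw an i.i.d. sequence $S_{j,1},S_{j,2},\dots$ with law $F$. The $n_j$ jobs that start at the server in that window take the first $n_j$ terms. The remaining terms serve as the dispatcher's additional samples. The dispatcher's list $(\tilde S_{j,k})_k$ then differs from $(S_{j,k})_k$ in at most one term.

Let $\mathcal F_j$ contain the history up to time $jb$, the full runtimes of all jobs started before then, and the tickets and external variables of window $j$. Condition on $\mathcal F_j$ and on all external variables. What is observed at a server during window $j$ is now a function of its own sequence $(S_{j,k})_k$. Given this observation, $(\tilde S_{j,k})_k$ and $(S_{j,k})_k$ have the same conditional law.

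Hence the dispatcher's lists are i.i.d. with law $F$ and independent across servers, and the $T_{i,j+1}$ are independent Poisson$(b)$ variables. Since this holds under the conditioning, induction on $j$ verifies the hypothesis of Lemma 5.2.

**Step 2: a drift inequality.** Consider server 1, and assume that $\varepsilon=1-\lambda$ is at most $b^{-1/2}$. Constants $C$ depend only on $F$ and $r$. For a sequence $(Y_j)$, write $\langle Y_j\rangle=\limsup_NN^{-1}\sum_{j<N}EY_j$. Define:

- $a_j$, the number of jobs sent to the server in window $j$, which is Poisson$(\lambda b)$;
- $I_j$, the server's idle time in the window;
- $R_j$, the residual runtime of the job in service at time $jb$;
- $Z_j$, the sum of $R_j$, $a_j$ and the number of jobs waiting at time $jb$;
- $M_j=\sum_{k\le n_j}(S_{j,k}-1)$;
- $S_j^*=S_{j,n_j}$, with $S^*_j=0$ if $n_j=0$.

The work done in the window is
$$b-I_j=R_j+n_j+M_j-R_{j+1}.\tag{7}$$
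It follows that
$$Z_{j+1}=Z_j+\Delta_j-\varepsilon b+I_j,\qquad\text{where }\Delta_j=M_j+a_{j+1}-\lambda b.\tag{8}$$

Given $\mathcal F_j$, the number $n_j$ is a stopping time for $(S_{j,k})_k$. It is at most the first index at which the partial sums reach $b$, so $En_j\le Cb$. Wald's identities give
$$E[M_j\mid\mathcal F_j]=0,\qquad EM_j^2\le Cb,\qquad E(S_j^*)^2\le ES^2\,En_j\le Cb .$$
The variable $Z_j$ is $\mathcal F_j$-measurable, and $a_{j+1}$ is independent of $\mathcal F_j$ by Step 1. Hence $E[\Delta_j\mid\mathcal F_j]=0$ and $E\Delta_j^2\le Cb$. Squaring (8) yields
$$EZ_{j+1}^2-EZ_j^2\le-2\varepsilon b\,EZ_j+E\Delta_j^2+\varepsilon^2b^2+2E[I_jZ_{j+1}].\tag{9}$$

If $I_j>0$, the server is empty at some moment of the window, so $Z_{j+1}\le a_j+a_{j+1}+S_j^*$. Since $I_j\le b$, the Cauchy–Schwarz inequality gives
$$E[I_jZ_{j+1}]\le Cb\,(b\,EI_j)^{1/2}.$$
In particular, the right side of (9) is bounded above uniformly in $j$, so $EZ_j=O(\sqrt j)$. Averaging (8) then gives $\langle I_j\rangle=\varepsilon b$, and averaging (9) gives
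$$2\varepsilon b\,\langle Z_j\rangle\le\langle\Delta_j^2\rangle+Cb^2\sqrt\varepsilon.\tag{10}$$

**Step 3: the variance of $\Delta_j$.** Write $T_i=T_{i,j+1}$, $T=\sum_iT_i$, $J=J_{j+1}$ and $\Sigma=\sum_{k\le b}\tilde S_{j,k}$. Write $Y\approx Y'$ if $\langle(Y-Y')^2\rangle=o(b)$ as $b\to\infty$, uniformly over $\varepsilon\le b^{-1/2}$. We prove three approximations.

*(a) $M_j\approx\Sigma-b$.* The difference between $M_j$ and $\sum_{k\le b}(S_{j,k}-1)$ is
$$\sum\nolimits_k\big(\mathbf 1\{k\le n_j\}-\mathbf 1\{k\le b\}\big)(S_{j,k}-1).$$
Its coefficients are predictable, so its second moment is $\sigma^2E|n_j-b|$.

We have $(R_{j+1}-R_j)^+\le S_j^*$ and $R_j\ge0=R_0$. The total decrease of $R$ is thus at most its total increase, and $\langle|R_{j+1}-R_j|\rangle\le2\langle S_j^*\rangle\le C\sqrt b$. By (7), $\langle|n_j-b|\rangle\le C\sqrt b$.

Finally, replacing $S$ by $\tilde S$ changes the sum of the first $b$ terms by at most $\max_{k\le b}\max\{S_{j,k},\tilde S_{j,k}\}$. Each of the two sequences is i.i.d. with finite second moment, so this maximum has second moment $o(b)$.

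*(b) $\Sigma-b\approx-\sigma(T_1-b)$.* This is trivial if $\sigma=0$. Otherwise, by the central limit theorem, the quantile functions of $(\Sigma-b)/(\sigma\sqrt b)$ and $(T_1-b)/\sqrt b$ converge pointwise to the standard normal quantile function. All these functions have norm 1 in $L^2(0,1)$, so the convergence also holds in $L^2$. The policy evaluates them at $U$ and $1-U$, where the normal quantiles are opposite.

*(c) $a_{j+1}\approx T_1+(J-T)/r$.* Given $J$ and $T$, the list of window $j+1$ is i.i.d. uniform. The variables $a_{j+1}$ and $T_1$ count the label 1 in its first $J$ and first $T$ entries. Up to sign, the error is therefore a sum of $|J-T|$ independent centered indicators. Its second moment is at most $E|J-T|\le\sqrt{2rb}+r\varepsilon b\le C\sqrt b$.

Combining (a), (b) and (c),
$$\Delta_j\approx(1-\sigma)(T_1-b)-\frac{T-rb}{r}+\frac{J-r\lambda b}{r}.$$
The variables $T_1,\dots,T_r$ and $J$ are independent and Poisson. The right side thus has mean zero and variance
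$$b\Big[\Big(1-\sigma-\frac1r\Big)^2+\frac{r-1}{r^2}+\frac\lambda r\Big]\le b\Big[(1-\sigma)^2+\frac{2\sigma}r\Big].$$

**Step 4: conclusion.** At most $Z_j$ jobs wait at the server at any time in window $j$, so $\lambda w\le\langle Z_j\rangle$ by symmetry. Fix $b$ so large that $\langle\Delta_j^2\rangle\le b\,[(1-\sigma)^2+2\sigma/r+2\eta]$ for all $\varepsilon\le b^{-1/2}$. Dividing (10) by $2b$ and letting $\varepsilon\to0$ proves the theorem. ∎
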